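# Principal and Random Directions Together Beat Either Alone in Subspace Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace Muon methods confine each update of an $m\times n$ matrix to a rank-$k$ subspace. The recent DRAM optimizer divides this rank between leading singular directions of the gradient and random directions orthogonal to them, yet its guarantee is never better for a mixture than for a purely random subspace. In this paper, we show that mixing yields a polynomial speedup. Let $M=m/k$. Under operator-norm smoothness, principal-only methods, and random-only methods with a bounded refresh period, need $\Omega(M^2)$ times as many updates as full Muon in the worst case. This holds even with ideally chosen stepsizes and preconditioners, and DRAM itself obeys the same lower bound. We propose a gated rank allocation that reduces the factor to $O(M^{5/3})$ under the same assumptions. On a class containing all quadratics, we obtain $O(M^{3/2})$ and determine the best possible one-step descent, including its leading constant. The optimal allocation uses two principal directions for every random one.

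## 1 Introduction

Muon (Jordan et al., 2024) moves a matrix parameter along the matrix sign of its momentum. To save memory, subspace variants keep and normalize only a projection of this momentum onto $k$ directions. These are usually the leading singular directions of the gradient, as in GaLore (Zhao et al., 2024), or random directions, as in GoLore (He et al., 2025). DRAM (Bai et al., 2026) combines $r$ principal directions with $q=k-r$ random directions from their orthogonal complement, and performs well in language model training.

The available theory does not favor this combination. The deterministic bound of Bai et al. is independent of the split, and their stochastic bound is best at $r=0$. In both cases the iteration count carries a factor of at least $M^2$, where $M=m/k$. Moreover, with exact gradients the principal subspace already maximizes first-order descent. This leads us to ask: *can a principal-random subspace be provably faster than both of its endpoints, and how should its rank be divided?*

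We show that it can, because of curvature. A random update is spread out on its left side by construction. Its right side is inherited from the gradient, so large singular values can pin successive updates to the same sharp directions. Our key observation is that these two situations complement each other. If the leading singular values are large, a principal step is productive. If they are small relative to the remaining spectrum, removing them leaves random steps that are spread out on both sides. Many such steps together then pay the curvature cost of a single step.

**Table 1:** Worst-case number of updates with exact gradients, relative to the $L\Delta/\epsilon^2$ of full Muon. The $O(M^2)$ upper bounds are due to Bai et al. (2026).

| Method | Factor | Result |
|---|---|---|
| DRAM with $r\ge1$, any constant stepsize | $\Theta(M^2)$ | Theorem 3(a) |
| Principal-only, best coefficients | $\Theta(M^2)$ | Theorem 3(b) |
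| Random-only, best coefficients, fixed block length | $\Theta(M^2)$ | Theorem 3(c) |
| Gated principal-random (ours) | $O(M^{5/3})$ | Theorem 1 |
| Rescaled principal-random, Assumption 4 (ours) | $O(M^{3/2})$ | Theorem 2 |

Our contributions are as follows:

- We propose a gated rank allocation that improves the factor $M$ in the gradient-norm guarantee of Bai et al. to $M^{5/6}$, in both its deterministic and stochastic terms.
- For objectives with a quadratic upper model, we show that the optimal one-step descent constant is $(2x\sqrt{1-x}+o(1))M^{-3/2}$ when $r/k\to x$. It is largest at $x=2/3$.
- We prove $\Omega(M^2)$ lower bounds for both endpoints and for DRAM. To our knowledge, this is the first separation between principal-random and pure subspaces for Muon.

## 2 Related Work

We discuss subspace Muon first, and then earlier uses of deflation and random directions.

### 2.1 Subspace Muon

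The closest work is Bai et al. (2026), whose subspace, assumptions and coverage argument we adopt. GUM (Pan et al., 2025) uses occasional full-rank corrections. PMRC (Yang et al., 2026) adds the residual gradient to every update and is analyzed under Frobenius smoothness. Both leave the rank-$k$ class studied here. Orth-Dion (Nakamori et al., 2026) is analyzed in a Ky Fan geometry. Tao et al. (2026) give tight bounds for full Muon and SGD in the operator/nuclear geometry. These works do not compare mixed and pure subspaces.

### 2.2 Deflation and Random Directions

Elibol et al. (2020) combine top and random coordinates to reduce variance. Hutch++ (Meyer et al., 2021) removes leading directions before sampling the remainder, and improves trace estimation polynomially. We borrow this principle, with curvature in the place of variance.

Random directions are known to encounter averaged curvature (Nesterov, 2012). Treating the leading *Hessian* eigenvectors separately is also known to permit longer steps (Ma and Belkin, 2017; Kovalev et al., 2018; Doikov et al., 2024; Zakarin and Singh, 2025). Our methods use only singular vectors of the *gradient*, and Theorem 1 needs no Hessian.

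## 3 Method

We minimize $F:\mathbb R^{m\times n}\to\mathbb R$ with $m\le n$, and fix a rank budget $k\le m/2$. The symbols $c,C$ denote positive absolute constants.

### 3.1 Compact Methods with Principal-Random Subspaces

Given a gradient $G$, let $R\in\mathbb R^{m\times r}$ contain its leading left singular vectors. Write
$$Q=I-RR^\top,\qquad \bar G=QG,\qquad a=\|R^\top G\|_*.$$
Let $P$ be a uniformly random orthonormal $q$-frame in $\operatorname{Range}(Q)$. It is obtained by orthonormalizing $QZ$ for a standard Gaussian $Z\in\mathbb R^{m\times q}$. With $\delta=q/(m-r)$, we have $\mathbb E[PP^\top]=\delta Q$. The principal-random basis is $B=[R\ P]$.

**Compact methods.** At the start of each block $s$ of $\tau$ steps, a *compact method* builds a basis $B_s$ as above. Within the block, it updates
$$X_{t+1}=X_t-B_s\sum_{u=s\tau}^{t}W_{t,u}B_s^\top G_u. \tag{1}$$
The coefficients $W_{t,u}\in\mathbb R^{k\times k}$ are arbitrary. They may depend on $F$ itself and on everything drawn so far, but not on future random draws.

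Since $\operatorname{msign}(H)=(HH^\top)^{\dagger/2}H$, this class contains DRAM, which uses one stepsize $\eta$ and resets its momentum in each block. It also allows Newton–Schulz approximations, clipping and exact line search.

### 3.2 Gated Rank Allocation

The following lemma shows that random projections of matrices with large stable rank barely overlap, even when the matrices are chosen adaptively.

**Lemma 1.** *Let $(\mathcal G_u)$ be a filtration. For $u=1,\dots,N$, let $Z_u\in\mathbb R^{m\times r}$ be standard Gaussian, independent of $\mathcal G_u$, and $\mathcal G_{u+1}$-measurable. Let $A_u$ be $\mathcal G_u$-measurable with $\|A_u\|_F^2\ge Nr\|A_u\|_{\rm op}^2$, and let $\Pi_u$ be the orthogonal projector onto $\operatorname{Range}(A_uZ_u)$. Then*
$$\big\|\mathbb E[\Pi_u\mid\mathcal G_u]\big\|_{\rm op}\le \frac CN,\qquad \mathbb E\Big[\big\|\textstyle\sum_u\Pi_u\big\|_{\rm op}^2\,\Big|\,\mathcal G_1\Big]\le C.$$

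Applied to both sides of the update, Lemma 1 shows that $N$ random steps of length $\eta$ move the iterate by only $O(\eta)$ in operator norm. Their total curvature cost is therefore $O(L\eta^2)$. We interrupt such a sequence only for a principal step that gains enough to repay this cost.

**Algorithm 1: Gated principal-random Muon.** The inputs are an even rank $k$, a stepsize $\eta$, a window length $N$ and a batch size $b$. Set $r=q=k/2$, and let $K$ be the absolute constant fixed in Appendix A.3. For $t=0,\dots,T-1$:

1. Average $b$ stochastic gradients at $X_t$ to obtain $G_t$. Compute $R_t$, $a_t$ and $\bar G_t$.
2. *Principal step.* If $a_t>KL\eta$, set $X_{t+1}=X_t-\eta R_t\operatorname{msign}(R_t^\top G_t)$.
3. *Random step.* Otherwise, if $\|\bar G_t\|_F^2>Nr\,\sigma_r(G_t)^2$, sample $P_t$ and set $X_{t+1}=X_t-\eta P_t\operatorname{msign}(P_t^\top G_t)$.
4. *Idle step.* Otherwise, set $X_{t+1}=X_t$.

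**Cost.** Algorithm 1 is a compact method with $\tau=1$ and stores no momentum. Each step needs one rank-$r$ TopSVD and at most one normalization of an $r\times n$ matrix. The second test uses $\|\bar G_t\|_F^2=\|G_t\|_F^2-\|R_t^\top G_t\|_F^2$.

### 3.3 Convergence Analysis

We use exact matrix signs and the assumptions of Bai et al. (2026).

**Assumption 1.** $F(X_0)-\inf F\le\Delta<\infty$.

**Assumption 2.** Each stochastic gradient is conditionally unbiased, and its error has conditional mean squared Frobenius norm at most $\sigma^2$.

**Assumption 3.** $\|\nabla F(X)-\nabla F(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Set $N=\lceil M^{1/3}\rceil$, and for $T\ge N$ choose*
$$\eta=M^{1/6}\sqrt{\frac{\Delta}{LT}},\qquad b=\max\Big\{1,\Big\lceil \frac{k\sigma^2T}{L\Delta}\Big\rceil\Big\}.$$
*Then Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(X_t)\|_*\le C\,M^{5/6}\sqrt{\frac{L\Delta}{T}}.$$

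**Corollary 1.** *For $\epsilon^2\le L\Delta$, Algorithm 1 reaches accuracy $\epsilon$ with $O(M^{5/3}L\Delta/\epsilon^2)$ updates. The number of stochastic gradients is*
$$O\Big(M^{5/3}\frac{L\Delta}{\epsilon^2}+M^{10/3}\frac{kL\Delta\sigma^2}{\epsilon^4}\Big).$$

**Remark.** With its best allocation, Corollary 1 of Bai et al. (2026) has $M^2$ and $M^4$ in these two terms. Their method uses momentum and one sample per step, whereas ours uses mini-batches. The separation in Section 4 concerns the number of updates, and we do not claim that our sample count is optimal.

### 3.4 Optimal Rank Allocation

The exponent improves further when the curvature at a point is controlled by a quadratic form.

**Assumption 4.** For every $X$, there are positive semidefinite $\Lambda_1,\Lambda_2$ with $\operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2\le L$ such that, for all $D$,
$$F(X+D)\le F(X)+\langle\nabla F(X),D\rangle+\tfrac12\operatorname{tr}(D^\top\Lambda_1D)+\tfrac12\operatorname{tr}(D\Lambda_2D^\top).$$

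This is a two-sided version of the smoothness used for one-sided Shampoo (An et al., 2025; Xie et al., 2025). The algorithm does not need to know $\Lambda_1$ or $\Lambda_2$. Every quadratic satisfying Assumption 3 satisfies Assumption 4 with constant $8L$ (Appendix A.5).

For an exact gradient $G\ne0$ and $r,q\ge1$, consider the rescaled update
$$X^+=X-\frac gL\Big(R\operatorname{msign}(R^\top G)+\frac{r}{a\sqrt\delta}PP^\top G\Big),\qquad g=a+\frac{r\sqrt\delta}{a}\|\bar G\|_F^2. \tag{2}$$
To compare it with all compact updates, define the optimal one-step descent constant
$$\rho(m,r,q)=\inf\ \frac{L}{\|G\|_*^2}\,\mathbb E\sup_W\big[F(X)-F(X-BWB^\top G)\big].$$
The infimum is over $n\ge m$, objectives satisfying Assumptions 1 and 4, and points with $G=\nabla F(X)\ne0$.

**Theorem 2.** *Suppose Assumptions 1 and 4 hold, and let $\kappa=r\sqrt q/(m-r)^{3/2}$. Then (2) satisfies*
$$\mathbb E F(X^+)\le F(X)-\frac{2\kappa}{(1+2\sqrt\kappa)^2}\cdot\frac{\|G\|_*^2}{L}.$$
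*Moreover, if $M\to\infty$ and $r/k\to x\in[0,1]$ with $q=k-r$, then*
$$M^{3/2}\rho(m,r,q)\longrightarrow 2x\sqrt{1-x}.$$

**Remark.** Telescoping gives $O(M^{3/2}L\Delta/\epsilon^2)$ updates whenever $r$ and $q$ are both proportional to $k$. The limit vanishes at both endpoints and has its unique maximum $4/(3\sqrt3)$ at $r:q=2:1$. Update (2) attains this limit, so even knowledge of $F$ cannot improve its leading one-step constant.

## 4 Lower Bounds

We now show that neither pure subspace reaches these rates. Gradients are exact, and every instance below satisfies Assumptions 1, 3 and 4.

**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) **DRAM.** Let $\epsilon^2\le cL\Delta$. Fix any constant stepsize, momentum parameter, block length, and schedule with $r_s\ge1$ and $r_s+q_s\le k$. There is an instance on which $\|\nabla F(X_t)\|_*>\epsilon$ for all $t\le cM^2L\Delta/\epsilon^2$.*

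*(b) **Principal-only.** Let $\epsilon^2\le cL\Delta$. There is an instance, with $n$ sufficiently large, on which every compact method with $q=0$ has $\|\nabla F(X_t)\|_*>\epsilon$ for all $t\le cM^2L\Delta/\epsilon^2$.*

*(c) **Random-only.** For each $\tau$, there are $c_\tau,C_\tau>0$ with the following property. If $M\ge C_\tau$, there is a convex quadratic with $L=1$ and $\Delta=1/2$ on which every compact method with $r=0$ and block length $\tau$ has, with probability at least $1/2$,*
$$\|\nabla F(X_t)\|_*>1/6\qquad\text{for all } t\le c_\tau M^2.$$

**Remark.** Part (a) shows that the deterministic bound of Bai et al. is tight for their algorithm, so the improvement requires a different update rule. Part (c) excludes any guarantee of the form $o(M^2)L\Delta/\epsilon^2$ for fixed $\tau$, which is the regime of their deterministic theorem.

The two endpoints fail for different reasons. In (b), a long low-rank descent occupies the leading singular directions and hides the rest of the gradient. In (c), long random steps inflate a few sharp columns, which random subspaces can deflate only slowly.

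## 5 Conclusion

We have shown that a principal-random subspace is polynomially faster in the worst case than either pure subspace. The factor $M^2$ falls to $M^{5/3}$ under operator-norm smoothness, and to $M^{3/2}$ under a quadratic upper model.

The optimality in Theorem 2 concerns a single step. Over whole trajectories, our only general lower bound for mixed subspaces is the $\Omega(M)$ obtained by counting rank, so the exact exponent remains open. Our methods also refresh their bases at every step, and we have not tested them empirically.

## Appendix A: Detailed Convergence Analysis

### A.1 Finite-Time Bound and Parameter Choices

**Theorem 4.** *Under Assumptions 1–3, for any $\eta>0$ and integers $b\ge1$ and $1\le N\le T$, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(X_t)\|_*\le C\Big[\frac{M\Delta}{\eta T}+\Big(\frac MN+\sqrt{MN}\Big)L\eta+\frac{m\sigma^2}{bL\eta}\Big].$$

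With the parameters of Theorem 1, the third term is at most the first, and the first two are $O(M^{5/6}\sqrt{L\Delta/T})$. This gives Theorem 1. Corollary 1 follows by taking $T\asymp M^{5/3}L\Delta/\epsilon^2$ and counting $bT$ samples.

### A.2 Supporting Lemmas

Let $\zeta_t=G_t-\nabla F(X_t)$, so that $\mathbb E\|\zeta_t\|_F^2\le\sigma^2/b$. Draw a Gaussian matrix $Z_t$ at every time, whether or not it is used. Let $\mathcal G_t$ contain the history up to and including $G_t$, but not $Z_t$. The type of step $t$ is then $\mathcal G_t$-measurable.

We group the non-principal steps into *windows*. A window opens at the first non-principal step not yet assigned to a window. It closes after $N$ steps, just before a principal step, or at time $T$, whichever comes first. Its opening time is a stopping time for $(\mathcal G_t)$.

**Lemma 2 (Descent over a window).** *There is an absolute constant $C_0$ such that, for a window opening at $t_0$ and ending at the iterate $X_{\rm end}$, conditionally on $\mathcal G_{t_0}$,*
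$$\mathbb E[F(X_{\rm end})-F(X_{t_0})]\le C_0L\eta^2-\eta\,\mathbb E\sum_t\big(\delta\|\bar G_t\|_*-\sqrt{r\delta}\,\|\zeta_t\|_F\big).$$
*The sum is over the random steps in the window.*

*Proof.* For $t_0\le t<t_0+N$, set $O_t=P_t\operatorname{msign}(P_t^\top G_t)$ if $t$ is a random step of this window, and $O_t=0$ otherwise. Let $S_t=\sum_{t_0\le u<t}O_u$, and write $\mathbb E_t$ for expectation given $\mathcal G_t$.

At a random step, $O_tO_t^\top$ is dominated by the projector onto $\operatorname{Range}(Q_tZ_t)$. Also, $O_t^\top O_t$ is the projector onto $\operatorname{Range}(\bar G_t^\top Z_t)$. The test in step 3 gives
$$m-r\ge\operatorname{rank}\bar G_t\ge\frac{\|\bar G_t\|_F^2}{\|\bar G_t\|_{\rm op}^2}>Nr.$$
Thus Lemma 1 applies with $A_t=Q_t$ and with $A_t=\bar G_t^\top$, taking $A_t=0$ at all other times.

A partial isometry $O$ satisfies $|x^\top Oy|=|\langle O^\top x,O^\top Oy\rangle|\le\|O^\top x\|\|Oy\|$. Cauchy–Schwarz therefore gives
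$$\|S_t\|_{\rm op}^2\le\Big\|\sum_uO_uO_u^\top\Big\|_{\rm op}\Big\|\sum_uO_u^\top O_u\Big\|_{\rm op},\qquad \|\mathbb E_tO_t\|_{\rm op}^2\le\|\mathbb E_tO_tO_t^\top\|_{\rm op}\|\mathbb E_tO_t^\top O_t\|_{\rm op}.$$
By Lemma 1,
$$\mathbb E\max_t\|S_t\|_{\rm op}^2\le C,\qquad\|\mathbb E_tO_t\|_{\rm op}\le C/N. \tag{3}$$

We apply smoothness once to the whole window:
$$F(X_{\rm end})-F(X_{t_0})\le-\eta\sum_t\langle\nabla F(X_{t_0}),O_t\rangle+\frac{L\eta^2}2\|S_{t_0+N}\|_{\rm op}^2.$$
At a random step, write $\nabla F(X_{t_0})=G_t-\zeta_t-E_t$, where $E_t=\nabla F(X_t)-\nabla F(X_{t_0})$. All three matrices are $\mathcal G_t$-measurable, and we bound their contributions in turn.

First, Jensen's inequality gives $\mathbb E_t\langle G_t,O_t\rangle=\mathbb E_t\|P_tP_t^\top G_t\|_*\ge\delta\|\bar G_t\|_*$.

Second, $\mathbb E_t\langle\zeta_t,O_t\rangle\le\sqrt r\,\mathbb E_t\|P_t^\top\zeta_t\|_F\le\sqrt{r\delta}\,\|\zeta_t\|_F$.

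Third, $\mathbb E_t\langle E_t,O_t\rangle\le\|E_t\|_*\|\mathbb E_tO_t\|_{\rm op}\le CL\eta\|S_t\|_{\rm op}/N$.

Summing over at most $N$ steps and using (3) proves the claim. ∎

**Lemma 3 (Matrix beta moments).** *Let $P$ be a uniform $k$-frame in $\mathbb R^m$, let $\Pi$ be a fixed projector of rank $d\ge k+2$, and put $J=P^\top\Pi P$. Then*
$$\mathbb E\operatorname{tr}J=\frac{kd}m,\qquad\mathbb E\operatorname{tr}J^{-1}=\frac{k(m-k-1)}{d-k-1}.$$

*Proof.* The first identity follows from $\mathbb E PP^\top=(k/m)I$. For the second, write $P=Z(Z^\top Z)^{-1/2}$ with $Z$ Gaussian. Then $\operatorname{tr}J^{-1}=k+\operatorname{tr}(V_1^{-1}V_2)$, where $V_1,V_2$ are independent Wishart matrices with $d$ and $m-d$ degrees of freedom. Now use $\mathbb EV_1^{-1}=I/(d-k-1)$ and $\mathbb EV_2=(m-d)I$. ∎

### A.3 Proof of Theorem 4

At a principal step, smoothness and Young's inequality give
$$F(X_{t+1})-F(X_t)\le-\eta a_t+\eta\sqrt r\|\zeta_t\|_F+\frac{L\eta^2}2\le-\eta a_t+L\eta^2+\frac{r\|\zeta_t\|_F^2}{2L}.$$
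Every window has length $N$, is followed by a principal step, or ends at $T$. The number of windows is therefore at most $T/N+1$ plus the number of principal steps.

Set $K=2(C_0+1)$. At a principal step we then have $(C_0+1)L\eta^2\le\eta a_t/2$. Half of its gain thus covers its own curvature cost and that of one window. Adding the principal-step bounds to Lemma 2 and using $T\ge N$ yields
$$\eta\,\mathbb E\Big[\sum_{\rm principal}\frac{a_t}2+\delta\sum_{\rm random}\|\bar G_t\|_*\Big]\le\Delta+\frac{2C_0L\eta^2T}N+\frac{Tr\sigma^2}{2bL}+\frac{T\eta\sqrt{r\delta}\,\sigma}{\sqrt b}.$$
Since $a_t\ge\|G_t\|_*/(2M)$ and $1/(2M)\le\delta\le1/M$, it follows that
$$\frac1T\mathbb E\Big[\sum_{\rm principal}\|G_t\|_*+\sum_{\rm random}\|\bar G_t\|_*\Big]\le C\Big[\frac{M\Delta}{\eta T}+\frac{ML\eta}N+\frac{m\sigma^2}{bL\eta}+\frac{\sqrt m\,\sigma}{\sqrt b}\Big]. \tag{4}$$

At every non-principal step, $\|G_t\|_*=a_t+\|\bar G_t\|_*$ with $a_t\le KL\eta$. At an idle step, $\sigma_r(G_t)\le a_t/r$ also gives
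$$\|\bar G_t\|_*\le\sqrt m\|\bar G_t\|_F\le\sqrt{2MN}\,KL\eta.$$
Finally, $\|\nabla F(X_t)\|_*\le\|G_t\|_*+\sqrt m\|\zeta_t\|_F$ and $\sqrt{m}\,\sigma/\sqrt b\le L\eta+m\sigma^2/(bL\eta)$. Combining these bounds with (4) completes the proof. ∎

### A.4 Proof of Lemma 1

All expectations are conditional on $\mathcal G_1$. Normalize each nonzero $A_u$ so that $\|A_u\|_F=1$. Then $\|A_u\|_{\rm op}^2\le1/(Nr)$.

**Conditioning.** Call $u$ *bad* if $A_u\neq0$ and $\sigma_r(A_uZ_u)^2<1/2$. For a unit vector $x$ and $A_u\ne0$, the variable $\|A_uZ_ux\|^2$ is conditionally a weighted sum of independent $\chi_1^2$ variables. Its weights sum to one and are at most $1/(Nr)$. By Bernstein's inequality, it deviates from one by more than $1/4$ with probability at most $2e^{-cNr}$. A $1/4$-net of the sphere in $\mathbb R^r$ gives
$$\Pr(u\text{ is bad}\mid\mathcal G_u)\le\min\{1,\,2\cdot9^re^{-cNr}\}\le C/N.$$
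In every case,
$$\Pi_u\preceq2A_uZ_uZ_u^\top A_u^\top+\mathbf 1\{u\text{ is bad}\}\,I. \tag{5}$$
The first term has conditional mean $2rA_uA_u^\top\preceq(2/N)I$, which proves the first claim.

**The sum.** Let $Y=[A_1Z_1\ \cdots\ A_NZ_N]$. By (5), $\|\sum_u\Pi_u\|_{\rm op}$ is at most $2\|Y\|_{\rm op}^2$ plus the number of bad indices. Two distinct indices are both bad with probability at most $(C/N)^2$, so this number has bounded second moment. It remains to bound $\mathbb E\|Y\|_{\rm op}^4$.

For $\xi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_{\rm op}\le\lambda<1/(2\mu)$, Gaussian integration gives
$$\mathbb Ee^{\mu\|y+\xi\|^2}=\frac{e^{\mu y^\top(I-2\mu\Sigma)^{-1}y}}{\det(I-2\mu\Sigma)^{1/2}}\le e^{\mu'(\|y\|^2+\operatorname{tr}\Sigma)},\qquad\frac1{\mu'}=\frac1\mu-2\lambda.$$
Fix a unit vector $x=(x_1,\dots,x_N)\in\mathbb R^{Nr}$. The increments of $Yx=\sum_uA_uZ_ux_u$ are conditionally Gaussian. Their covariances have trace at most $\|x_u\|^2$ and norm at most $\|x_u\|^2/(Nr)$.

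Apply the last display backwards from $u=N$, starting with $\mu=Nr/4$. The reciprocal parameter decreases by at most $2/(Nr)$ in total, so the parameter never exceeds $Nr/2$. Hence
$$\mathbb E\exp(Nr\|Yx\|^2/4)\le e^{Nr/2}.$$
A $1/2$-net of size at most $5^{Nr}$ yields $\mathbb E\exp(Nr\|Y\|_{\rm op}^2/16)\le(5\sqrt e)^{Nr}$. By Jensen's inequality, $\mathbb E\exp(\|Y\|_{\rm op}^2/16)\le5\sqrt e$, which bounds the fourth moment. ∎

### A.5 Proof of Theorem 2

**Descent.** Let $O$ be the matrix in parentheses in (2). Then $\mathbb E\langle G,O\rangle=g$. Its two summands have orthogonal column spaces and orthogonal row spaces. Let $\Pi_V$ be the projector onto the row space of $R^\top G$. Since $\|\bar G\|_{\rm op}\le a/r$,
$$\mathbb E\,O^\top O=\Pi_V+\frac{r^2}{a^2}\bar G^\top\bar G\preceq I,\qquad\mathbb E\,OO^\top\preceq RR^\top+\frac1\delta\mathbb EPP^\top=I.$$
Assumption 4 therefore gives an expected decrease of at least $g^2/(2L)$.

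Put $y=\|G\|_*$. From $\|\bar G\|_F^2\ge(y-a)^2/(m-r)$ and the AM–GM inequality,
$$g\ge(1+\kappa)a+\frac{\kappa y^2}a-2\kappa y\ge2y\big(\sqrt{\kappa(1+\kappa)}-\kappa\big)\ge\frac{2\sqrt\kappa\,y}{1+2\sqrt\kappa}.$$
This proves the first claim. It also gives $\liminf M^{3/2}\rho\ge2x\sqrt{1-x}$, an inequality that is trivial for $x\in\{0,1\}$.

**Optimality.** Fix $z>0$, and let $\alpha=zM^{1/4}$ and $d=\lceil kM^{1/4}\rceil$, with $M$ large. Take $n=m$ and $F(X)=\langle G,X\rangle+\frac12\operatorname{tr}(X\Lambda X^\top)$ at $X=0$, where
$$G=\operatorname{diag}\big((\alpha+1)I_r,\ \alpha I_d,\ I_{m-r-d}\big),\qquad\Lambda=\operatorname{diag}\Big(\frac L{2r}I_r,\ \frac L{2d}I_d,\ 0\Big).$$
Empty blocks are omitted. Let $S=B^\top G^2B$ and $H=B^\top G\Lambda GB$. The decrease produced by $W$ satisfies
$$\operatorname{tr}(WS)-\tfrac12\operatorname{tr}(WHW^\top)\le\tfrac12\operatorname{tr}(SH^{-1}S).$$

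Both $S$ and $H$ are block diagonal with respect to $[R\ P]$. The principal block contributes $r^2(\alpha+1)^2/L$. The random blocks are $I+(\alpha^2-1)J$ and $\alpha^2LJ/(2d)$, where $J=P^\top\Pi P$ and $\Pi$ projects onto the middle $d$ coordinates. By Lemma 3 in dimension $m-r$, the expected decrease is at most
$$\frac{r^2(\alpha+1)^2}L+\frac{dq}{L\alpha^2}\Big(\frac m{d-q-1}+2\alpha^2+\frac{\alpha^4d}{m-r}\Big)=\frac{k^2M^{1/2}}L\Big(x^2z^2+\frac{1-x}{z^2}+o(1)\Big).$$

To make $F$ bounded below, replace $\Lambda$ by $(1-\theta)\Lambda+\theta LI/m$. This multiplies the bound by at most $1/(1-\theta)$, and we let $\theta\to0$. Dividing by $\|G\|_*^2/L\ge m^2/L$ and taking the infimum over $z$ gives $\limsup M^{3/2}\rho\le2x\sqrt{1-x}$. ∎

**Quadratics satisfy Assumption 4.** Haagerup (1985) proved that every bounded bilinear form $u$ on a complex C\*-algebra admits states $\phi_1,\phi_2,\psi_1,\psi_2$ with
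$$|u(A,B)|\le\|u\|\big(\phi_1(A^*A)+\phi_2(AA^*)\big)^{1/2}\big(\psi_1(B^*B)+\psi_2(BB^*)\big)^{1/2}.$$
Under Assumption 3, the Hessian of a quadratic, padded with zeros and complexified, is a bilinear form on $\mathbb C^{n\times n}$ of norm at most $4L$. Set $A=B=D$, apply AM–GM, and take real parts of the density matrices. This gives $\Lambda_1,\Lambda_2$ with total trace at most $8L$.

## Appendix B: Proof of Theorem 3

### B.1 DRAM

We use the fact that steps of fixed length can trap a coordinate on a lattice, an effect also discussed by Gonon et al. (2026). Take $n=m$, $X_0=0$ and $\gamma=2\epsilon/m$.

Let $\Phi(v)=v$ for $v\ge-\Delta/2$. Let $\Phi'$ fall linearly to zero as $v$ decreases to $-3\Delta/2$, and vanish beyond that point. Then $\inf\Phi=-\Delta$, and $\Phi'\in[0,1]$ is $1/\Delta$-Lipschitz. Put $F=\Phi\circ f$, where $f$ depends on $\eta_0=16\pi k\gamma/L$ as follows:
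$$f(X)=\begin{cases}\gamma\operatorname{tr}X,&\eta<\eta_0,\\[2pt]2k\gamma\Big(\dfrac\eta\pi\sin\dfrac{2\pi X_{11}}\eta-X_{11}\Big)+\gamma\displaystyle\sum_{i\ge2}X_{ii},&\eta\ge\eta_0.\end{cases}$$

In both cases, $f$ is $L/2$-smooth and $\|\nabla f\|_*\le7m\gamma=14\epsilon$. Hence $F$ satisfies Assumption 3 when $196\epsilon^2/\Delta\le L/2$. By Cauchy–Schwarz, its second derivative along $D$ is almost everywhere at most
$$\frac L2D_{11}^2+\frac{14\epsilon}\Delta\Big(6k\gamma D_{11}^2+\gamma\sum_{i\ge2}D_{ii}^2\Big).$$
This gives Assumption 4 with a diagonal $\Lambda_1$.

**Small stepsizes.** While $f\ge-\Delta/2$, the gradient equals $\gamma I$ and has nuclear norm $2\epsilon$. The momentum is a positive multiple of $B_s^\top$, so the update is $-\eta B_sB_s^\top$. It lowers $f$ by less than $\eta_0k\gamma=64\pi\epsilon^2/(M^2L)$. Leaving this region takes at least $M^2L\Delta/(128\pi\epsilon^2)$ steps.

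**Large stepsizes.** We show by induction that $(X_t)_{11}\in\eta\mathbb Z$ and $f(X_t)\ge0$. At such points the gradient is $\operatorname{diag}(2k\gamma,\gamma I_{m-1})$. Since $r_s\ge1$, the subspace contains $e_1$, and the update is again $-\eta B_sB_s^\top$. It decreases $X_{11}$ by $\eta$ and changes $f$ by at least $2k\gamma\eta-(k-1)\gamma\eta>0$. The gradient therefore never changes, and its nuclear norm exceeds $\epsilon$. ∎

### B.2 Principal-Only Methods

We use the function $h:\mathbb R^\ell\to\mathbb R$ of Carmon et al. (2020), with the following properties (Arjevani et al., 2023, Lemma 2):

- $h(0)-\inf h\le12\ell$, and $\nabla h$ is $152$-Lipschitz.
- If $x$ is supported on the first $j$ coordinates, then $\nabla h(x)$ is supported on the first $j+1$.
- If $x_\ell=0$, then $\|\nabla h(x)\|>1$.

Set $\gamma=\epsilon/m$, $\omega=304k\gamma/L$ and $\ell=\lfloor M^2L\Delta/(7296\epsilon^2)\rfloor$. Split the columns into $k$ groups of size $\ell$ and a last group of size $m-k$. For $i\le k$, let $x^{(i)}$ be the part of row $i$ in group $i$. Let $Y$ be the bottom-right $(m-k)\times(m-k)$ block. Starting at $X_0=0$, define
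$$F(X)=\gamma\omega\sum_{i\le k}h(x^{(i)}/\omega)+\frac L{4(m-k)}\Big\|Y+\frac{2(m-k)\gamma}LI\Big\|_F^2.$$

The two terms involve $k$ and $m-k$ rows. Their gradients are Lipschitz in Frobenius norm with constants $L/(2k)$ and $L/(2(m-k))$, so Assumptions 3 and 4 hold. The initial gap is at most $\Delta/2+\epsilon^2/L\le\Delta$.

We claim that, for $t<\ell$, we have $Y=0$ and every $x^{(i)}$ is supported on its first $t$ coordinates. At such a point the gradient has orthogonal rows. The first $k$ have norm greater than $\gamma$, and the others have norm exactly $\gamma$. Thus every principal basis spans the first $k$ coordinates. Update (1) leaves $Y$ unchanged and adds to $x^{(i)}$ only multiples of its own current and earlier gradients. This proves the claim by induction, and $\|\nabla F(X_t)\|_*>m\gamma=\epsilon$ for all $t<\ell$. ∎

### B.3 Random-Only Methods

Let $d=2k+2$. Write $X=[X^{(0)}\ X^{(1)}\cdots X^{(\tau)}]$, where $X^{(0)}$ has $m$ columns and each other group has $d$ columns. Define
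$$F(X)=\frac12\sum_{j=0}^\tau\lambda_j\|X^{(j)}\|_F^2,\qquad\lambda_0=\frac1{2m},\qquad\lambda_j=\frac j{2\tau^2d}\quad(j\ge1).$$
Since $m\lambda_0+d\sum_{j\ge1}\lambda_j\le1$, Assumptions 3 and 4 hold with $L=1$. Start with $X^{(0)}=I$ and orthonormal columns in each other group. The initial gap is then at most $1/2$.

We measure progress by the subadditive quantity
$$\Psi(E)=\min\{\|E_1\|_*+\operatorname{rank}E_2:E=E_1+E_2\}.$$
We will show that reaching a small gradient requires total progress of order $m$ on $X^{(0)}$, whereas a block supplies only $O_\tau(k^2/m)$ on average. Below, $C_\tau$ may change from line to line, and $M$ is large in terms of $\tau$.

**Step 1: the action of one block.** Consider a complete or partial block with basis $P$. By induction on (1), its action is
$$X^{(j)}\mapsto\big(I+P(V(\lambda_j)-I)P^\top\big)X^{(j)},$$
where $V$ is a $k\times k$ matrix polynomial of degree at most $\tau$ with $V(0)=I$. Interpolation at $0,\lambda_1,\dots,\lambda_\tau$ gives
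$$V(\lambda_0)-I=\sum_{j=1}^\tau w_j(V(\lambda_j)-I),\qquad|w_j|\le w:=C_\tau k/m. \tag{6}$$
Indeed, the Lagrange polynomials involved vanish at zero and are evaluated at $\lambda_0=O_\tau(k/m)\lambda_1$.

**Step 2: long steps increase volume.** Fix $j\ge1$, and abbreviate $V=V(\lambda_j)$. Let $v_j=\log\det(X^{(j)\top}X^{(j)})$. Let $J=P^\top\Pi P$, where $\Pi$ projects onto the range of $X^{(j)}$ at the start of the block. Almost surely $0\prec J\prec I$. By Sylvester's determinant identity, the change of $v_j$ is
$$v_j^+-v_j=\log\det(I-J+V^\top VJ)\ge\log\det(I-J)+\log\det(I+VJV^\top). \tag{7}$$
In particular, $X^{(j)}$ keeps full column rank.

Split $VJ^{1/2}=A_1+A_2$ according to whether its singular values are at most one or greater than one. Then
$$\Psi(w_jV)\le\operatorname{rank}A_2+w\|A_1\|_F\|J^{-1/2}\|_F\le2\log\det(I+VJV^\top)+\frac{w^2}4\operatorname{tr}J^{-1}.$$
Here we used Young's inequality and $\min(y,1)\le2\log(1+y)$.

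Let $E=P(V(\lambda_0)-I)P^\top$. Combining the last display with (6), (7) and $-\log y\le1/y-1$, we obtain
$$\Psi(E)\le\sum_{j=1}^\tau\big[2(v_j^+-v_j)+\Xi_j\big],\qquad\Xi_j=wk+\frac{w^2}4\operatorname{tr}J^{-1}+2\operatorname{tr}\big((I-J)^{-1}-I\big), \tag{8}$$
where each $\Xi_j$ uses the matrix $J$ of group $j$. The variable $\Xi_j$ is nonnegative and does not depend on the coefficients chosen within the block.

The basis $P$ is independent of the past. Lemma 3, applied to $\Pi$ and to $I-\Pi$, gives
$$\mathbb E\operatorname{tr}J^{-1}\le m,\qquad\mathbb E\operatorname{tr}\big((I-J)^{-1}-I\big)=\frac{kd}{m-d-k-1}.$$
Thus $\mathbb E\Xi_j\le C_\tau k^2/m$. By Markov's inequality, with probability at least $1/2$, the sum of all $\Xi_j$ over the first $S$ blocks is at most $C_\tau Sk^2/m$. We work on this event.

**Step 3: a small gradient limits the total progress.** Suppose that an iterate in these blocks has $\|\nabla F\|_*\le1/6$. Then $\|X^{(j)}\|_*/d\le2\tau^2$ for $j\ge1$, so $v_j\le2d\log(2\tau^2)$ by AM–GM. Initially $v_j=0$.

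Sum (8) over the blocks leading to this iterate, the last of which may be partial. For $S=\lceil c_\tau M^2\rceil$ with $c_\tau$ sufficiently small,
$$\sum_s\Psi(E_s)\le C_\tau Sk^2/m+C_\tau k\le m/20. \tag{9}$$

**Step 4: this progress is insufficient.** We have $X^{(0)}=\prod_s(I+E_s)$. In an optimal decomposition of $E_s$, move the singular components of the first part that exceed $1/2$ into the second part. This gives $E_s=E_s'+E_s''$ with
$$\|E_s'\|_{\rm op}\le\tfrac12,\qquad\|E_s'\|_*\le\Psi(E_s),\qquad\operatorname{rank}E_s''\le2\Psi(E_s).$$
Put $A=\prod_s(I+E_s')$. By (9), $\operatorname{rank}(X^{(0)}-A)\le m/10$.

Next, $\sigma_i((I+E_s')^{-1})\le1+2\sigma_i(E_s')$. Horn's inequality for products of singular values then gives, for every $p$,
$$\prod_{i\le p}\sigma_i(A^{-1})\le\exp\Big(2\sum_s\|E_s'\|_*\Big)\le e^{m/10}.$$
Hence at most $m/(10\log2)$ singular values of $A$ lie below $1/2$. By the rank bound, at least $3m/4$ singular values of $X^{(0)}$ are at least $1/2$. Therefore
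$$\|\nabla F\|_*\ge\lambda_0\|X^{(0)}\|_*\ge\frac3{16}>\frac16,$$
which contradicts the supposition in Step 3. ∎
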